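\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Convergence Proof for Gradient Coding in Decentralized Learning with Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
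\maketitle

\begin{abstract}
In this paper, we revisit GOCO, the gossip-based gradient coding method of Li and Skoglund for \textit{decentralized learning} with stragglers. Its original analysis follows the average of the parameter vectors. Since stragglers disturb this average, the analysis needs long expansions and leaves an error floor, which is neglected when the strong convexity parameter is large. We instead follow the distance of all the parameter vectors to a reference point. For this distance, the only effect of the stragglers is to scale the expected progress, and one elementary inequality, used at two reference points, yields the convergence theorem. The original approximate bound is obtained as a true inequality, with the same constants, for every number of iterations and with no condition on the strong convexity parameter.
\end{abstract}

\section{Introduction}
Large training tasks are commonly shared among many devices. In decentralized learning (DEL), no server coordinates them: every device keeps its own model and mixes it with the models of its neighbors. At any time, some devices may fail to respond. Gradient coding (GC) compensates for these stragglers by storing each part of the data on several devices.

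GC was first studied for systems with a server. In \cite{tandon}, the server recovers the exact gradient from the devices that respond. In \cite{bitar}, it forms an unbiased estimate from a pair-wise balanced allocation of the data. Later works remove the server. In \cite{atallah}, coded gradients are exchanged between adjacent workers. In \cite{li}, Li and Skoglund combine the allocation of \cite{bitar} with gossip to obtain GOCO. Their main theorem bounds its optimality gap after $T$ iterations by three terms of orders $T^{-1/2}$, $T^{-1}$ and $T^{-3/2}$, up to a floor that does not vanish with $T$.

Two types of convergence analysis are relevant here. The first follows the average model and the consensus error \cite{choco,unified}. It is natural when gossip preserves the average, which is not the case in GOCO. The proof in \cite{li}, the only proof of the theorem that we know of, is of this type. It has to expand sums over pairs of devices and pairs of subsets, bound the drift of the average, and absorb that drift by strong convexity. The second type compares the stacked models with the fixed point of the iteration \cite{yuan,larsson}. In \cite{versini}, this fixed point is expanded to first order in the learning rate. In \cite{wu}, asynchronous updates are shown to approach the same fixed points as synchronous ones, and in \cite{zhou} they are treated as block coordinate descent.

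In this paper, we give a short proof of the theorem of \cite{li} by an argument of the second type. We derive a single one-step inequality that holds for any reference point. One choice of the reference point bounds the consensus error, and another bounds the optimality gap. The variance and the drift of the average caused by the stragglers are never computed, and the floor never appears. The only external result used is a textbook inequality for smooth convex functions.

\section{System Model}
We adopt the model of \cite{li}. The data consist of subsets $\mathcal{D}_1,\dots,\mathcal{D}_m$, and $n\ge2$ devices seek a minimizer $\bx^*\in\mathbb{R}^d$ of
\begin{align}
f(\bx)=\frac1m\sum_{k=1}^m f_k(\bx),\quad
f_k(\bx)=\E_{\xi\sim\mathcal{D}_k}F_k(\bx,\xi).
\end{align}
The network is described by a symmetric doubly stochastic matrix $\bW=(w_{i,j})$. Let $\lambda_2(\bW)$ be its second largest eigenvalue in absolute value, and put $\rho=1-|\lambda_2(\bW)|>0$ and $\beta=\|\bI-\bW\|_2$. In every iteration, each device straggles with probability $p\in[0,1)$, independently of everything else.

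The all-one vector in $\mathbb{R}^n$ is denoted by $\one$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Every $\bA\in\mathbb{R}^{d\times n}$ is the orthogonal sum of
\begin{align}
\bar\bA=\tfrac1n\bA\one\one^\top
\quad\text{and}\quad
\bA_\perp=\bA-\bar\bA .
\end{align}
We write $\E_t$ for the expectation given iterations $0,\dots,t-1$, and $z^+=\max\{z,0\}$.

\section{The GOCO Method and the Proposed Approach}
In this section, we recall GOCO and explain the idea of the proof.

Let $s_{i,k}=1$ if device $i$ stores $\mathcal{D}_k$, and $s_{i,k}=0$ otherwise. The allocation is pair-wise balanced, that is,
\begin{align}
\label{balanced}
\sum_{i}s_{i,k}=d_k\ge1,\quad
\sum_{i}s_{i,k}s_{i,l}=\frac{d_kd_l}{n}\ \ (k\ne l).
\end{align}
In iteration $t$, device $i$ holds $\bx_i^t$, and its encoded gradient is
\begin{align}
\mathbf{g}_i^t=\sum_{k}\frac{s_{i,k}}{d_k}\nabla F_k(\bx_i^t,\xi_{i,k}^t),
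\end{align}
with independent samples $\xi_{i,k}^t\sim\mathcal{D}_k$. For the analysis, $\mathbf{g}_i^t$ is defined for the stragglers as well. A straggler keeps its vector, while any other device sets
\begin{align}
\bx_i^{t+1}=\bx_i^t-\eta\mathbf{g}_i^t+\gamma\sum_jw_{i,j}(\bx_j^t-\bx_i^t).
\end{align}
Let $\bX^t$ and $\bG^t$ have columns $\bx_i^t$ and $\mathbf{g}_i^t$, and put $\bar\bx^t=\frac1n\bX^t\one$, $\bM=\gamma(\bI-\bW)$ and $\theta=1-p$. Then each column of $\bX^{t+1}$ is copied from $\bX^t$ with probability $p$, and with probability $\theta$ from
\begin{align}
\label{full}
\widetilde\bX^t=\bX^t(\bI-\bM)-\eta\bG^t .
\end{align}

We take $0<\gamma\le2/(\rho+\beta)$, which allows every $\gamma\in(0,1]$ because $\beta\le2-\rho$. With $\delta=\gamma\rho$, the eigenvalues of $\bM$ on the orthogonal complement of $\one$ lie in $[\delta,2-\delta]$. Hence $\delta\le1$ and
\begin{align}
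\label{contraction}
\|\bA_\perp(\bI-\bM)\|\le(1-\delta)\|\bA_\perp\|,\quad\forall\bA .
\end{align}
The range of $\gamma$ is left implicit in \cite{li}, but the proof of Lemma~3 there uses (\ref{contraction}), which is equivalent to our condition.

Our approach rests on two observations. First, a squared Frobenius distance is a sum over devices. Its expectation after an iteration is therefore a mixture of its old value and its value after the straggler-free step (\ref{full}). Second, the gradients of the individual devices do not vanish at $\bx^*$, but gossip cancels them at a reference point shifted by $O(\eta)$.

Both observations have precedents. The first is standard for randomized coordinate updates \cite{combettes}. The shift in the second is the counterpart for GOCO of the first-order disagreement of the fixed point computed in \cite{versini}; see also \cite{larsson}. Unlike those analyses, we never use the fixed point itself. Our reference point is explicit and has average exactly $\bx^*$, so that neither strong convexity nor a small learning rate is required.

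\section{Theoretical Analysis}
In this section, we list the hypotheses, state two lemmas and prove the theorem.

\begin{definition}
(Strongly convex, smooth). For a differentiable function $h$ on a Euclidean space, let
\begin{align*}
\mathcal{B}_h(\bu,\bx)=h(\bu)-h(\bx)-\langle\nabla h(\bx),\bu-\bx\rangle .
\end{align*}
We call $h$ $\mu$-strongly convex if $\mathcal{B}_h(\bu,\bx)\ge\frac\mu2\|\bu-\bx\|^2$, and $L$-smooth if $\mathcal{B}_h(\bu,\bx)\le\frac L2\|\bu-\bx\|^2$, for all $\bu,\bx$.
\end{definition}

By \cite[Theorem 2.1.5]{nesterov}, every convex $L$-smooth $h$ satisfies
\begin{align}
\label{coco}
\mathcal{B}_h(\bu,\bx)\ge\frac1{2L}\|\nabla h(\bu)-\nabla h(\bx)\|^2 .
\end{align}

\begin{assumption}
\label{a1}
Every $f_k$ is $L$-smooth and $\mu$-strongly convex, with $L>0$ and $\mu\ge0$. For all $\bx$, all $t<T$ and all $i,k$ with $s_{i,k}=1$,
\begin{gather}
\E_{\xi\sim\mathcal{D}_k}\|\nabla F_k(\bx,\xi)-\nabla f_k(\bx)\|^2\le\sigma_k^2,\\
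\label{moment}
\E\|\nabla F_k(\bx_i^t,\xi_{i,k}^t)\|^2\le G^2,\quad\|\nabla f_k(\bx^*)\|\le G .
\end{gather}
\end{assumption}

\begin{assumption}
\label{a2}
$\E_{\xi\sim\mathcal{D}_k}\nabla F_k(\bx,\xi)=\nabla f_k(\bx)$ for all $\bx,k$.
\end{assumption}

\begin{assumption}
\label{a3}
$\|\nabla f_k(\bx^*)-\nabla f(\bx^*)\|\le C$ for all $k$.
\end{assumption}

These assumptions follow from those of \cite{li}, where the second moment is bounded by $G^2$ at every point (see Remark~\ref{r2}). Assumption~\ref{a3} serves only to define a constant in the statement.

Let $a_i=\sum_ks_{i,k}/d_k$, with extreme values $a_{\min}$ and $a_{\max}$. The constants of \cite{li} are
\begin{align*}
w_1&=p+\theta(1-\delta/2)^2,\\
w_2&=\sum_k\frac1{d_k}+\frac1n\sum_k\frac1{d_k}\sum_ld_l-\frac mn,\\
\kappa_0&=\theta(1+2/\delta)G^2w_2,\\
q_{2,1}&=2\theta L^2(pa_{\max}^2+\theta ma_{\max})/n^2,\\
q_{2,2}&=\theta(La_{\max}+\mu a_{\min})/n .
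\end{align*}
We abbreviate $\Lambda=La_{\max}$, $\sigma^2=\sum_k\sigma_k^2/d_k$, $B=G\sqrt{w_2}$ and $\bX^*=\bx^*\one^\top$, and define the stacked loss
\begin{align}
H(\bX)=\sum_{i,k}\frac{s_{i,k}}{d_k}f_k(\bx_i),\quad\bX=[\bx_1,\dots,\bx_n].
\end{align}
The first lemma restates the assumptions in matrix form, and the second is the one-step inequality.

\begin{lemma}
\label{l1}
The function $H$ is convex and $\Lambda$-smooth, with $H(\bx\one^\top)=mf(\bx)$ and $\nabla H(\bX^*)\one=\zero$. Moreover, $a_{\max}\ge m/n$, $\E_t\bG^t=\nabla H(\bX^t)$, and
\begin{gather}
\label{var}
v_t:=\E_t\|\bG^t-\nabla H(\bX^t)\|^2\le\sigma^2,\\
\label{second}
\E\|\bG^t\|^2\le B^2,\quad\|\nabla H(\bX^*)\|\le B .
\end{gather}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app1}.
\end{proof}

\begin{lemma}
\label{l2}
Let $\bY\in\mathbb{R}^{d\times n}$ be determined by iterations $0,\dots,t-1$. With $\bD=\bX^t-\bY$ and $\bJ=\nabla H(\bX^t)+\bY\bM/\eta$,
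\begin{align}
\label{onestep}
&\E_t\|\bX^{t+1}-\bY\|^2\le\|\bD\|^2-\theta\delta\|\bD_\perp\|^2\nonumber\\
&\qquad-2\theta\eta\langle\bar\bD,\nabla H(\bX^t)\rangle
+\theta\eta^2\Big(\frac{\|\bJ\|^2}{\delta}+v_t\Big).
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app2}.
\end{proof}

\begin{theorem}
\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let all devices start from the same vector $\bar\bx^0$. For every $T\ge1$ and $\lambda_0>0$, GOCO with $\eta=\lambda_0/\sqrt T$ satisfies
\begin{align}
\label{result}
\frac1T\sum_{t=0}^{T-1}\E\big[f(\bar\bx^t)-f(\bx^*)\big]
\le\frac{\phi_1^1}{\sqrt T}+\frac{\phi_2^1}{T}+\frac{\phi_3^1}{T\sqrt T},
\end{align}
where, as in \cite[Theorem 1]{li},
\begin{align*}
\phi_1^1&=\frac{n\|\bar\bx^0-\bx^*\|^2}{2m\lambda_0\theta}+\frac{\lambda_0\sigma^2}{2m}
+\frac{2\lambda_0pC^2}{mn}\sum_k\Big(\frac1{d_k}-\frac1n\Big),\\
\phi_2^1&=\frac{nq_{2,2}\lambda_0^2\kappa_0}{2m\theta(1-w_1)},\qquad
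\phi_3^1=\frac{nq_{2,1}\lambda_0^3\kappa_0}{2m\theta(1-w_1)} .
\end{align*}
\end{theorem}

\begin{proof}
Put $R=\eta B/\delta$ and $e_t=\E[f(\bar\bx^t)-f(\bx^*)]$.

\emph{1) Consensus error.} Take $\bY=\bar\bX^t$ in Lemma~\ref{l2}. Then $\bD=\bX^t_\perp$, $\bar\bD=\zero$ and $\|\bJ\|^2+v_t=\E_t\|\bG^t\|^2$. Also, $\bX^{t+1}_\perp=(\bX^{t+1}-\bY)_\perp$ has norm at most $\|\bX^{t+1}-\bY\|$. With $\delta\le1$ and (\ref{second}), we get
\begin{align*}
\E\|\bX^{t+1}_\perp\|^2\le(1-\theta\delta)\,\E\|\bX^t_\perp\|^2+\theta\delta R^2,
\end{align*}
a recursion of the kind used in \cite{choco,li}. Since $\bX^0_\perp=\zero$, induction gives $\E\|\bX^t_\perp\|^2\le R^2$.

\emph{2) Optimality gap.} The rows of $\nabla H(\bX^*)$ are orthogonal to $\one$, and on that subspace the eigenvalues of $\bM$ are at least $\delta$. So there is a matrix $\bZ$ with
\begin{align*}
\bar\bZ=\zero,\quad\bZ\bM=-\eta\nabla H(\bX^*),\quad\|\bZ\|\le R .
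\end{align*}
From now on, take $\bY=\bX^*+\bZ$. Then $\bar\bD=\bar\bX^t-\bX^*$ and $\bJ=\nabla H(\bX^t)-\nabla H(\bX^*)$, so $\E\|\bJ\|^2\le4B^2$ by (\ref{second}) and Jensen's inequality. Smoothness and (\ref{coco}) give
\begin{align}
\label{three}
&H(\bar\bX^t)-H(\bX^*)-\langle\bar\bD,\nabla H(\bX^t)\rangle\nonumber\\
&\qquad=\mathcal{B}_H(\bar\bX^t,\bX^t)-\mathcal{B}_H(\bX^*,\bX^t)\nonumber\\
&\qquad\le\frac\Lambda2\|\bX^t_\perp\|^2-\frac1{2\Lambda}\|\bJ\|^2 .
\end{align}
Let $Q_t=\E\|\bX^t-\bY\|^2-R^2$. We insert (\ref{three}) in (\ref{onestep}), drop $-\theta\delta\|\bD_\perp\|^2$ and take expectations. Since $\E H(\bar\bX^t)-H(\bX^*)=me_t$, Step 1 yields
\begin{align*}
\frac{Q_{t+1}-Q_t}{\theta\eta}\le{}&-2me_t+\eta\sigma^2+\Lambda R^2\\
&+\Big(\frac\eta\delta-\frac1\Lambda\Big)\E\|\bJ\|^2 .
\end{align*}
By the AM--GM inequality, $\frac\eta\delta-\frac1\Lambda\le\frac{\Lambda\eta^2}{4\delta^2}$, so the last term is at most $\Lambda R^2$. Therefore,
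\begin{align}
\label{descent}
c_t:=\theta\eta\,(2me_t-\eta\sigma^2-2\Lambda R^2)\le Q_t-Q_{t+1}.
\end{align}

\emph{3) Summation.} We telescope $Q_t^+$, so that the shift $\bZ$ leaves no boundary term. Let $\alpha=\theta\eta mL/n$. Smoothness of $f$ and $\nabla f(\bx^*)=\zero$ give
\begin{align*}
2me_t\le\frac{mL}n\E\|\bar\bD\|^2\le\frac{mL}n(Q_t+R^2).
\end{align*}
As $mL/n\le\Lambda$, it follows that $c_t\le\alpha Q_t$. If $\alpha\le1$, this is at most $Q_t^+$. If $\alpha>1$, then (\ref{descent}) and $Q_{t+1}\ge-R^2$ give $c_t\le Q_t+\alpha^2R^2$. In both cases, using (\ref{descent}) again,
\begin{align*}
c_t+Q_{t+1}^+=\max\{c_t+Q_{t+1},\,c_t\}\le Q_t^++\alpha^2R^2 .
\end{align*}
By orthogonality, $Q_0=n\|\bar\bx^0-\bx^*\|^2+\|\bZ\|^2-R^2$, so $Q_0^+\le n\|\bar\bx^0-\bx^*\|^2$. Summing over $t<T$ and dividing by $2m\theta\eta T$, we obtain
\begin{align}
\label{sharp}
\frac1T\sum_{t=0}^{T-1}e_t\le{}&\frac{n\|\bar\bx^0-\bx^*\|^2}{2m\theta\eta T}+\frac{\eta\sigma^2}{2m}\nonumber\\
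&+\frac{\Lambda R^2}m+\frac{\theta\eta mL^2R^2}{2n^2}.
\end{align}

It remains to compare constants. Since $d_k\le n$, the first two terms of (\ref{sharp}) sum to at most $\phi_1^1/\sqrt T$. Next,
\begin{align*}
\frac{\eta^2\kappa_0}{2(1-w_1)}=\frac{(1+2/\delta)\eta^2B^2}{2(\delta-\delta^2/4)}\ge R^2,
\end{align*}
while $q_{2,2}\ge\theta\Lambda/n$ and $q_{2,1}\ge2\theta^2L^2m^2/n^3$. Hence
\begin{align*}
\frac{\phi_2^1}T\ge\frac{\Lambda R^2}m,\qquad
\frac{\phi_3^1}{T\sqrt T}\ge\frac{2\theta\eta mL^2R^2}{n^2},
\end{align*}
and (\ref{result}) follows.
\end{proof}

\begin{remark}
In \cite{li}, (\ref{result}) is stated with $\approx$ in place of $\le$. The inequality derived there holds for $T$ above a threshold and has one more positive term on the right, whose limit as $T\to\infty$ is
\begin{align*}
\frac{\gamma^2\kappa_0\beta^2}{\mu\,ma_{\min}(1-p)(1-w_1)} .
\end{align*}
That term is neglected under the hypothesis that $\mu$ is large. Theorem~\ref{main} implies both the derived inequality and the stated bound, and it shows that the extra term, the threshold and the hypothesis can all be deleted. By (\ref{sharp}), so can the term with $C$.
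\end{remark}

\begin{remark}
\label{r2}
A gradient bound on all of $\mathbb{R}^d$, as assumed in \cite{li}, is known to be incompatible with $\mu>0$ \cite{nguyen}. Our proof takes no advantage of this conflict, which is why (\ref{moment}) is imposed only at the iterates and at $\bx^*$. In this form it is compatible with strong convexity, with $G$ a bound for the run considered. For $\mu=0$ it can hold globally, as it does for Huber regression on a finite dataset.
\end{remark}

\section{Conclusions}
In this paper, the convergence theorem of GOCO was derived from one inequality for the distance of the stacked models to a reference point. The proof gives the original constants for every number of iterations, with no error floor and no use of strong convexity. It does rely on all devices having the same straggling probability, and unequal probabilities are a natural subject for future work.

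\appendices

\section{Proof of Lemma \ref{l1}}
\label{app1}
The part of $H$ that depends on $\bx_i$ is convex and $La_i$-smooth, so $H$ is convex and $\Lambda$-smooth. From $\sum_is_{i,k}/d_k=1$ we get $H(\bx\one^\top)=mf(\bx)$, $\nabla H(\bX^*)\one=m\nabla f(\bx^*)=\zero$ and $\sum_ia_i=m$, whence $a_{\max}\ge m/n$.

Assumption~\ref{a2} gives $\E_t\bG^t=\nabla H(\bX^t)$. The variances of independent samples add, so $v_t\le\sum_{i,k}s_{i,k}\sigma_k^2/d_k^2=\sigma^2$. Finally, $\mathbf{g}_i^t$ is a sum of $\sum_ls_{i,l}$ terms. By the Cauchy--Schwarz inequality, (\ref{moment}) and (\ref{balanced}),
\begin{align*}
\E\|\bG^t\|^2\le G^2\sum_{i,k,l}\frac{s_{i,l}s_{i,k}}{d_k^2}
=G^2\sum_k\Big(\frac1{d_k}+\sum_{l\ne k}\frac{d_l}{nd_k}\Big),
\end{align*}
which equals $B^2$. The same calculation bounds $\|\nabla H(\bX^*)\|^2$.

\section{Proof of Lemma \ref{l2}}
\label{app2}
Averaging over the stragglers column by column, and then splitting $\widetilde\bX^t$ into its mean and its noise, we have
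\begin{align}
\label{mixture}
&\E_t\|\bX^{t+1}-\bY\|^2=p\|\bD\|^2+\theta\,\E_t\|\widetilde\bX^t-\bY\|^2\nonumber\\
&\qquad=p\|\bD\|^2+\theta\|\E_t\widetilde\bX^t-\bY\|^2+\theta\eta^2v_t .
\end{align}
By (\ref{full}) and $\bar\bD\bM=\zero$,
\begin{align*}
\E_t\widetilde\bX^t-\bY=\bar\bD+\bN,\quad\bN:=\bD_\perp(\bI-\bM)-\eta\bJ .
\end{align*}
The rows of $\bD_\perp(\bI-\bM)$ and of $\bY\bM$ are orthogonal to $\one$, so $\langle\bar\bD,\bN\rangle=-\eta\langle\bar\bD,\nabla H(\bX^t)\rangle$. By (\ref{contraction}) and convexity of the square,
\begin{align*}
\|\bN\|^2&\le\Big((1-\delta)\|\bD_\perp\|+\delta\cdot\frac{\eta\|\bJ\|}\delta\Big)^2\\
&\le(1-\delta)\|\bD_\perp\|^2+\frac{\eta^2}\delta\|\bJ\|^2 .
\end{align*}
Expanding $\|\bar\bD+\bN\|^2$ in (\ref{mixture}) and using $\|\bar\bD\|^2+\|\bD_\perp\|^2=\|\bD\|^2$ proves (\ref{onestep}).

\end{document}
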